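# Optimal Energies for Erasing Gaussian Initializations in Function Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurate $K$ steps of energy minimization can be in function space when the energy may be chosen freely. An energy-based operator starts from a Gaussian random field and follows the gradient of an energy, preconditioned by the covariance of that field. The preconditioner slows the high frequencies, so the initial noise is hard to remove even when the target is known. Suppose that the covariance eigenvalues decay like $j^{-\alpha}$, and consider all energies that are minimized at the target and obey a fixed smoothness bound. The best convex energy has mean squared error of order $K^{-(\alpha-1)/\alpha}$. We prove that the best energy has error $K^{-\rho(\alpha)}$ up to logarithmic factors, where

$$\rho(\alpha)=\frac{2\alpha(\alpha-1)}{\alpha^2+2\alpha-1}\quad(1<\alpha\le 3),\qquad \rho(\alpha)=\frac{(\alpha-1)(2\alpha-3)}{\alpha^2-2}\quad(\alpha\ge 3).$$

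Nonconvexity therefore gives a polynomial speedup for every $\alpha>1$, with a phase transition at $\alpha=3$. Our energy uses low frequencies as a memory that reads, amplifies and cancels the high-frequency noise. A Gaussian width argument shows that no other energy has a better exponent.

## 1 Introduction

Many recent models make a prediction by running gradient descent on a learned energy [1–3]. Nam, Cheon, Shin and Kwon [4] carry this approach to function space with Energy-Based Operators (EBOs). Their inference procedure, energy minimization (EM), uses one covariance operator twice: it generates the initial function, and it preconditions every gradient. They show that EM decreases the energy and that EBOs approximate any continuous energy on compact sets.

The two uses of the covariance work against each other. The initial function contains noise at all frequencies, while the updates barely move the high ones. Approximation theorems do not address this conflict, because it persists for an ideal network that knows the target. We therefore ask: *which energy removes the initial noise fastest, and how fast is it?*

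The natural candidate is a quadratic bowl centered at the target. We show that a bowl has the optimal rate among convex energies and is polynomially suboptimal among smooth ones. A nonconvex energy can make the fast modes act on the slow ones, although it is time-independent and decreases at every step.

Our main results are:

- We construct a smooth energy with $K$-step error $K^{-\rho(\alpha)}$ up to logarithms. The target is its only stationary point, and EM converges to it from every initial function.
- We prove a matching lower bound for all smooth energies minimized at the target.
- We show that the speedup disappears if the energy is convex, or if the error is averaged over the horizons $1,\dots,K$.

## 2 The Optimal Energy Problem

We fix a context function and omit it from the notation. Let $\mathcal H$ be a real separable Hilbert space and let $u^*\in\mathcal H$ be the target.

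### 2.1 Reference Measure and Inference

Let $\mu_0=\mathcal N(0,C)$, where $Ce_j=\lambda_je_j$ for an orthonormal basis $(e_j)_{j\ge1}$ and $\lambda_1\ge\lambda_2\ge\dots>0$. For an energy $\Psi$ and a step size $h>0$, EM is the iteration

$$u^{(0)}\sim\mu_0,\qquad u^{(k+1)}=u^{(k)}-hC\nabla\Psi(u^{(k)}).\tag{1}$$

**Assumption 2.1** (Spectrum and target)**.** We have $\lambda_j\asymp j^{-\alpha}$ for some $\alpha>1$. The target $u^*=\sum_j\sqrt{\lambda_j}\,b_je_j$ satisfies $\sum_{j\le n}b_j^2=O(n)$ and $b_n^2=O(\log(n+1))$.

The condition on the target holds throughout the Cameron–Martin space $C^{1/2}\mathcal H$, and also for $\mu_0$-almost every function.

### 2.2 Admissible Energies

Fix $L>0$ with $hL\lambda_1<2$. This is the stability condition of [4, Proposition B.18].

**Definition 2.2** (Admissible energy and optimal error)**.** An energy $\Psi:\mathcal H\to\mathbb R$ is **admissible** if it is Fréchet differentiable, $\nabla\Psi$ is $L$-Lipschitz, and $u^*$ is a global minimizer. We write

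$$\mathcal L_K(\Psi)\triangleq\mathbb E\|u^{(K)}-u^*\|^2,\qquad R_K\triangleq\inf_{\Psi\text{ admissible}}\mathcal L_K(\Psi).$$

Thus $\mathcal L_K$ is the training objective of [4, Definition 2.3] for one target and the squared loss. The quantity $R_K$ is the error that remains with unlimited model capacity and perfect training.

## 3 Related Works

**Inference by energy minimization.** Training an energy through a truncated optimizer goes back at least to Domke [1], and input convex networks [5] impose convexity to make inference tractable. The closest work is [4], which introduces the setting (1) and proves descent and vanishing of the preconditioned gradient. It gives no rate for the distance to the target. We know of no earlier determination of $R_K$.

**Rates for gradient descent.** Velikanov and Yarotsky [6] give tight rates for quadratics with power-law spectra, and our rate for the quadratic bowl is a standard computation of that kind. For quadratics, scheduled step sizes or momentum double the exponent [6]. For convex objectives, Ye and Liu [7] show that the best step-size schedules have different exponents at a fixed horizon and at all horizons. These works optimize the algorithm for given or worst-case objectives. We keep the algorithm fixed and optimize the objective.

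**Feedback and programmed landscapes.** Our construction adapts the measurement, feedback and erasure cycle of Maxwell's demon [8]. It also borrows from algorithmic cooling [9] the reuse of quickly relaxing variables to cool slow ones. Steering a Gaussian ensemble with a time-varying quadratic potential is studied in control theory [10], and computations have been encoded in fixed potentials [11, 12]. Replacing time by a clock coordinate is a standard device. Here the clock and the memory must share one bounded supply of energy, and this constraint enters the exponent. Our lower bound combines Gaussian comparison [13] with the idea of determining modes [14], by which low frequencies control high ones.

## 4 Theoretical Analysis

We give two results: (i) the *optimal exponent* over all admissible energies, and (ii) the slower exponent that results from *convexity or a random horizon*. Implicit constants may depend on $C,u^*,h,L$, but not on $K$ or $\Psi$.

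### 4.1 The Optimal Exponent

Define

$$\beta\triangleq\begin{cases}\dfrac{\alpha^2+2\alpha-1}{2\alpha},&1<\alpha\le3,\\[2mm]\dfrac{\alpha^2-2}{2\alpha-3},&\alpha>3,\end{cases}\qquad\qquad\rho\triangleq\frac{\alpha-1}{\beta}.\tag{2}$$

We have $1<\beta<\alpha$. In the two cases, $\alpha-\beta$ equals $(\alpha-1)^2/(2\alpha)$ and $(\alpha-1)(\alpha-2)/(2\alpha-3)$, respectively.

**Theorem 4.1** (Optimal error of energy minimization)**.** *Under Assumption 2.1, for all sufficiently large $K$,*

$$K^{-\rho}(\log K)^{-4\alpha}\le R_K\le K^{-\rho}(\log K)^{7\alpha}.$$

*The upper bound is achieved by an admissible $C^\infty$ energy, depending on $K$, whose only stationary point is $u^*$ and for which (1) converges to $u^*$ from every point of $\mathcal H$.*

We outline where the exponent comes from. Erasing the first $N$ modes leaves an error of order $N^{1-\alpha}$. Our energy treats these modes in batches of size $m$, using $m$ low modes as a memory. Ignoring logarithms, each batch receives $\tau\approx Km/N$ steps. Canceling a batch in that time takes a gradient, and hence a memory content, of norm $a\approx\sqrt{m/\lambda_N}/\tau$. Three constraints arise.

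- **Speed.** The memory must respond within $\tau$ steps. This means $\lambda_m\tau\gtrsim1$, or $K\gtrsim Nm^{\alpha-1}$.
- **Dissipation.** Filling the memory dissipates energy $a^2/(\lambda_m\tau)$ per batch, and only $O(1)$ is available in total. This gives $K^3\gtrsim N^{\alpha+4}m^{\alpha-3}$.
- **Force.** Gradients stay bounded along EM, so $a\lesssim1$. This gives $K^2\gtrsim N^{\alpha+2}/m$.

For $\alpha<3$, dissipation favors the largest memory that speed allows. For $\alpha>3$, it favors the smallest memory that force allows. In both cases $K\approx N^\beta$. Appendix A.3 realizes this scheme in one time-independent energy.

The lower bound assumes nothing about how an energy operates. We select a large set of initial functions whose trajectories nearly agree at sparse observation times, and we track the Gaussian width of its image under EM. Each of the three constraints becomes an inequality for this width. Appendix A.2 gives the proof.

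### 4.2 Convex Energies and Random Horizons

The next result is elementary and provides the baseline for Theorem 4.1.

**Proposition 4.2** (Two settings in which the bowl is optimal)**.** *Under Assumption 2.1, for all sufficiently large $K$,*

$$\inf_{\Psi\text{ admissible, convex}}\mathcal L_K(\Psi)\;\asymp\;\inf_{\Psi\text{ admissible}}\frac1K\sum_{k=1}^K\mathcal L_k(\Psi)\;\asymp\;K^{-(\alpha-1)/\alpha}.$$

*The energy $\frac L4\|u-u^*\|^2$ attains both rates.*

The proof, in Appendix A.4, bounds the displacement of the modes beyond $K^{1/\alpha}$. Since $(\alpha-1)/\alpha<1$, averaging over $k$ gives the following consequence.

**Corollary 4.3** (No speedup at all horizons)**.** *No single admissible energy satisfies $\mathcal L_K(\Psi)=o(K^{-(\alpha-1)/\alpha})$ as $K\to\infty$.*

The energies in Theorem 4.1 must therefore be nonconvex and must depend on $K$. The distinction is relevant to training: the objective in [4] is defined at a fixed horizon, while its PDE experiments sample the horizon uniformly. In our setting these two objectives have polynomially different optimal values.

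## 5 Examples

A Matérn field of smoothness $\nu$ on the $n_y$-dimensional torus has $\alpha=1+2\nu/n_y$ in $\mathcal H=L^2$. The phase transition is therefore at $\nu=n_y$. Table 1 lists this value and the three smoothness values used in the one-dimensional experiments of [4]. As $\nu\to\infty$, the convex exponent tends to $1$ and the optimal exponent tends to $2$.

Table 1: **Nonconvex energies improve the exponent for every Matérn smoothness.** Entries are decay exponents of the $K$-step mean squared error for $n_y=1$.

| $\nu$ | $\alpha$ | Best convex energy | Best energy |
|---|---|---|---|
| $1/2$ | $2$ | $1/2$ | $\mathbf{4/7}$ |
| $1$ | $3$ | $2/3$ | $\mathbf{6/7}$ |
| $3/2$ | $4$ | $3/4$ | $\mathbf{15/14}$ |
| $5/2$ | $6$ | $5/6$ | $\mathbf{45/34}$ |

The energy (12) below, which attains the optimal exponent, is a smooth function of finitely many Fourier coefficients in these examples. By [4, Lemma B.25], it can be written as one kernel integral layer followed by a smooth energy head.

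## 6 Conclusion

We determined, up to logarithms, the smallest error that a smooth energy minimized at the target can reach in $K$ steps of EM. The optimal exponent exceeds the convex one for every power-law covariance. It is set by dissipation together with the speed of the memory when $\alpha<3$, and by dissipation together with the available force when $\alpha>3$.

**Limitations.** The result is asymptotic, and the logarithmic factors are not optimized. We do not claim that training finds our energy or that it helps at practical step counts. Its trajectories move far from the target before returning. We treat unmasked EM with the same covariance for initialization and preconditioning, and we do not cover squared-exponential kernels.

## A Theoretical Analysis

### A.1 Preliminaries and Notation

Replacing $(\Psi,L)$ by $(h\Psi,hL)$ and subtracting a constant, we assume $h=1$, $L\lambda_1<2$ and $\Psi(u^*)=0$. Throughout, $K$ is sufficiently large. We use the following notation.

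- $v_k=u^{(k)}-u^*$ and $g_k=\nabla\Psi(u^{(k)})$, so that $v_{k+1}=v_k-Cg_k$.
- $\Pi_n$, $\Pi_{<n}$ and $\Pi_{\ge n}$ project onto the modes $n\le j<2n$, $j<n$ and $j\ge n$.
- $\|\cdot\|$ is the norm of $\mathcal H$, and $|\cdot|$ is the Euclidean norm of a coordinate vector.
- $\Lambda=\log K$ and $n_*=K^{1/\beta}$, so that $K^{-\rho}=n_*^{1-\alpha}$.
- A quantity is *negligible* if it is $O(K^{-a})$ for every $a>0$.

Summing Assumption 2.1 over dyadic blocks gives

$$\mathbb E\|\Pi_{\ge n}v_0\|^2=\sum_{j\ge n}\lambda_j(1+b_j^2)\asymp n^{1-\alpha}.\tag{3}$$

Define the memory exponent $\gamma\in(0,1)$ by $\gamma=\frac{\alpha+1}{2\alpha}$ for $\alpha\le3$ and $\gamma=\frac{\alpha-2}{2\alpha-3}$ for $\alpha>3$. Substitution in (2) gives $\beta+\gamma>2$ and

$$\text{(S)}\ \ \beta\ge1+(\alpha-1)\gamma,\qquad\text{(D)}\ \ 3\beta=\alpha+4+(\alpha-3)\gamma,\qquad\text{(F)}\ \ 2\beta\ge\alpha+2-\gamma.$$

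Equality holds in (S) for $\alpha\le3$ and in (F) for $\alpha>3$.

**Lemma A.1** (Force and Dissipation Bounds)**.** *For every admissible energy, every initial point and every $k$,*

$$\|g_k\|\le L\|v_0\|,\qquad\sum_{i\ge0}\|C^{1/2}g_i\|^2\le\frac{L\|v_0\|^2}{2-L\lambda_1},\qquad\|v_k\|\le(1+2k)\|v_0\|.$$

*Proof.* As in [4, Proposition B.18], smoothness gives

$$\Psi(u^{(k+1)})\le\Psi(u^{(k)})-(1-L\lambda_1/2)\|C^{1/2}g_k\|^2.$$

Since $\Psi\ge0$ and $\Psi(u^{(0)})\le\frac L2\|v_0\|^2$, summation gives the second bound. The first follows from

$$0\le\Psi(u^{(k)}-g_k/L)\le\Psi(u^{(0)})-\|g_k\|^2/(2L).$$

The third follows from the first. □

### A.2 Lower Bound

Let $G=(G_j)$ be independent standard Gaussians and write $\langle G,v\rangle=\sum_jG_j\langle v,e_j\rangle$. For a finite set $S$ and a map $X:S\to\mathcal H$, the **Gaussian width** is

$$w(X)=\mathbb E\max_{\xi\in S}\langle G,X(\xi)\rangle.$$

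It is finite, nonnegative and subadditive. It is unchanged by a change of sign or the addition of a constant vector, and it does not increase under restriction. We use four standard facts.

- **(W1)** If $F$ is $a$-Lipschitz, then $w(F\circ X)\le a\,w(X)$. This is the Sudakov–Fernique inequality [13].
- **(W2)** If $X$ takes values in a ball of radius $r$ in an $n$-dimensional subspace, then $w(X)\le r\sqrt n$.
- **(W3)** If $\|X\|\le r$ and $S=S_1\cup\dots\cup S_\ell$, then $w(X)\le\max_iw(X|_{S_i})+r\sqrt{2\log\ell}$. Indeed, the maximum over each $S_i$ is an $r$-Lipschitz function of $G$, so it is sub-Gaussian about its mean with variance proxy $r^2$.
- **(W4)** A bounded Borel set $B\subset\mathbb R^N$ satisfies $\mathbb E\sup_{\xi\in B}\langle G,\xi\rangle\ge cN\operatorname{vol}(B)^{1/N}$ for an absolute constant $c>0$. This is Urysohn's inequality [15].

*Proof of the lower bound in Theorem 4.1.* Choose a power of two $N\asymp\Lambda^4n_*$. Since $1<\beta<\alpha$, we have $N\le K$ and $K\lambda_N\to0$. Suppose that an admissible energy satisfies

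$$\mathcal L_K(\Psi)\le N^{1-\alpha}/\Lambda.$$

We derive a contradiction. This proves $R_K\gtrsim K^{-\rho}\Lambda^{3-4\alpha}$, which suffices.

**Step 1: A large set of similar trajectories.** Let

$$\xi=\big(\langle u^{(0)},e_j\rangle/\sqrt{\lambda_j}\big)_{N\le j<2N},$$

a standard Gaussian vector in $\mathbb R^N$. By Markov's inequality, with probability at least $1/2$,

$$\|v_K\|^2\le6N^{1-\alpha}/\Lambda,\qquad\|v_0\|^2\le6\,\mathbb E\|v_0\|^2,\qquad|\xi|^2\le6N.\tag{4}$$

By Fubini's theorem, we can fix all other coordinates of $u^{(0)}$ so that (4) holds for $\xi$ in a set $S_0$ of Gaussian measure at least $1/2$. From now on, $v_k$ and $g_k$ are functions of $\xi\in S_0$. Lemma A.1 gives $\|g_k\|\lesssim1$, $\sum_k\|C^{1/2}g_k\|^2\lesssim1$, and $\|v_k\|\lesssim K$ for $k\le K$.

In this proof, $n$ ranges over the powers of two less than $N$. For each $n$, cut $\{0,\dots,K-1\}$ into consecutive intervals $I$ of length

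$$\tau_n=\lceil K\Lambda^3n/N\rceil\asymp K\Lambda^3n/N,$$

where the last interval may be shorter. Let $k_I$ be the first point of $I$. Label each $\xi\in S_0$ by the following numbers, rounded to multiples of $K^{-3}$:

- the $n$ coordinates of $\Pi_nv_{k_I}$, for every $n$ and each of its intervals with $k_I>0$;
- the dissipation $E_I=\sum_{k\in I}\|C^{1/2}g_k\|^2$, for every $n$ and each of its intervals.

For each $n$, at most $N/(n\Lambda^3)$ intervals have $k_I>0$. A label thus consists of $O(N/\Lambda^2)$ numbers, each with $K^{O(1)}$ possible values. There are $e^{O(N/\Lambda)}$ labels, so some label class has Gaussian measure at least $e^{-N}$. Its Lebesgue measure is then also at least $e^{-N}$. By (W4), it has a finite subset $S$ on which $w(\xi)\gtrsim N$.

All widths below are taken on $S$. Put $\bar E_I=\max_SE_I$. The points of $S$ share a label, and $\Pi_nv_0$ is constant on $S$. Hence, for every $n$,

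$$w(\Pi_nv_{k_I})\le K^{-2}\ \text{ for each }I,\qquad\sum_I\bar E_I\lesssim1.\tag{5}$$

**Step 2: Erasure requires wide gradients.** Set $\Sigma=\sum_{k<K}w(g_k)$. The vector $\xi$ is a $\lambda_{2N}^{-1/2}$-Lipschitz function of $\Pi_Nv_0$, so (W1) gives $w(\Pi_Nv_0)\gtrsim N^{1-\alpha/2}$. By (4) and (W2),

$$w(\Pi_Nv_0)\lesssim N^{1-\alpha/2},\qquad w(\Pi_Nv_K)=o(N^{1-\alpha/2}).$$

Since $\Pi_Nv_0=\Pi_Nv_K+\sum_{k<K}C\Pi_Ng_k$, we have $w(\Pi_Nv_0)\le w(\Pi_Nv_K)+\lambda_N\Sigma$. Therefore

$$\Sigma\gtrsim N^{1+\alpha/2}\asymp\Lambda^{4+2\alpha}n_*^{1+\alpha/2}.\tag{6}$$

**Step 3: Speed and dissipation.** Let $A_n=\sum_{k<K}w(\Pi_nv_k)$. For $k\in I$,

$$\Pi_n(v_k-v_{k_I})=-\sum_{i=k_I}^{k-1}C\Pi_ng_i.$$

By (W1), this vector has width at most $\lambda_n\sum_{i\in I}w(g_i)$. With (5), we obtain

$$A_n\le K^{-1}+\lambda_n\tau_n\Sigma.\tag{7}$$

By Cauchy–Schwarz, the same vector has norm at most $(\lambda_n|I|\bar E_I)^{1/2}$. We apply (W2), then Cauchy–Schwarz with (5) and $\sum_I|I|^3\le K\tau_n^2$:

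$$A_n\le K^{-1}+\sqrt{n\lambda_n}\sum_I|I|^{3/2}\bar E_I^{1/2}\lesssim K^{-1}+\frac{K^{3/2}\Lambda^3}{N}\,n^{(3-\alpha)/2}.\tag{8}$$

We use (8) for $n\le M\triangleq n_*^{(\beta-1)/(\alpha-1)}$ and (7) for $n>M$. In the latter range,

$$\sum_{n>M}\lambda_n\tau_n\lesssim K\Lambda^3M^{1-\alpha}/N\lesssim\Lambda^{-1}.$$

For the remaining modes, (6) gives

$$\sum_{k<K}w(\Pi_{\ge N}v_k)\le Kw(\Pi_Nv_0)+K\lambda_N\Sigma\lesssim K\lambda_N\Sigma=o(\Sigma).$$

Thus, for every power of two $m_0<N$,

$$\sum_{k<K}w(\Pi_{\ge m_0}v_k)\lesssim\frac{K^{3/2}\Lambda^3}{N}\sum_{m_0\le n\le M}n^{(3-\alpha)/2}+o(\Sigma).\tag{9}$$

**Step 4: Force.** Fix $k$ and partition $S$ by rounding the coordinates of $\Pi_{<m_0}v_k$ to multiples of $K^{-3}$. There are $K^{O(m_0)}$ parts. Since $g_k$ is an $L$-Lipschitz function of $v_k$, its width on each part is at most $L\big(K^{-2}+w(\Pi_{\ge m_0}v_k)\big)$. As $\|g_k\|\lesssim1$, (W3) gives

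$$w(g_k)\lesssim\sqrt{m_0\Lambda}+w(\Pi_{\ge m_0}v_k).$$

Sum over $k$, apply (9), absorb the term $o(\Sigma)$, and use $N\ge n_*$:

$$\Sigma\lesssim n_*^\beta\sqrt{m_0\Lambda}+\Lambda^3n_*^{3\beta/2-1}\sum_{m_0\le n\le M}n^{(3-\alpha)/2}.\tag{10}$$

**Step 5: Combine the bounds.** If $\alpha\le3$, take $m_0=1$. Then $\beta<1+\alpha/2$, and $M=n_*^\gamma$ by equality in (S). If $\alpha>3$, take $m_0\asymp n_*^\gamma$. Then $\beta+\gamma/2=1+\alpha/2$ by equality in (F).

In both cases, the first term of (10) is $O(\sqrt\Lambda\,n_*^{1+\alpha/2})$, and the dyadic sum is $O(\Lambda n_*^{\gamma(3-\alpha)/2})$. By (D),

$$\tfrac{3}{2}\beta-1+\tfrac12\gamma(3-\alpha)=1+\tfrac\alpha2.$$

Hence $\Sigma\lesssim\Lambda^4n_*^{1+\alpha/2}$, which contradicts (6). □

### A.3 Upper Bound

**Parameters.** In this subsection $N$ has a new value. Set

$$m=\lceil n_*^\gamma\rceil,\qquad N=m\Big\lfloor\frac{n_*}{m\Lambda^7}\Big\rfloor,\qquad T=\lfloor K/\Lambda^2\rfloor,\qquad J=\lceil\Lambda^2\rceil,\qquad d=\lceil\Lambda\rceil,$$

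$$P=4J\Big(\frac Nm-2\Big)+1,\qquad\tau=\frac TP,\qquad\varepsilon=\frac{\tau\sqrt{\lambda_{2m}\lambda_N}}{\Lambda},\qquad D=\Lambda\sqrt m,\qquad\Delta=\Lambda^{-\alpha-1}.$$

Here $P$ is the number of phases, $\tau$ is their duration, and $\Delta$ is the scale of the energy supply. Using (D),

$$\tau\asymp\Lambda^3n_*^{\beta+\gamma-1},\qquad\varepsilon^2\asymp\Lambda^{4+7\alpha}n_*^{2-\beta-\gamma}.$$

Since $\beta+\gamma>2$, we have $\varepsilon\to0$, $\log(1/\varepsilon)=O(\Lambda)$ and $\tau^2/T\to\infty$. Substituting these expressions and using (S), (D) and (F) gives

$$\frac{\Lambda^2}{\tau\lambda_{2m}}\lesssim\Lambda^{-1},\qquad\frac{TD^2}{\varepsilon^2\tau^2}\lesssim\Lambda^{-10-7\alpha},\qquad\frac{\lambda_mD^2}{\varepsilon^2}\lesssim\Lambda^{-2-7\alpha}.\tag{11}$$

**Coordinates.** Let $\zeta_j=\langle u-u^*,e_j\rangle/\sqrt{\lambda_j}$. In these coordinates EM reads $\zeta_j\leftarrow\zeta_j-\partial_{\zeta_j}\Psi$. We distinguish four groups:

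- the *clock* $s=\zeta_1/\sqrt{\Delta T}$;
- the *switch* $\omega=(\zeta_2,\dots,\zeta_{d+1})$;
- the *memory* $Y=(\zeta_j)_{m<j\le2m}$;
- the *batches* $Z_i=(\zeta_j)_{im<j\le(i+1)m}$, for $2\le i<N/m$.

Let $x\in\mathcal H$ be the projection of $u-u^*$ onto the modes $m<j\le N$. It carries the memory and all batches.

**The energy.** A *cycle* for a batch $Z$ is the following sequence of quadratic forms:

$$\underbrace{\tfrac12\Lambda^2|Y|^2}_{\text{erase}},\qquad\underbrace{-\varepsilon\,Y\cdot Z}_{\text{read}},\qquad\underbrace{-\log(1/\varepsilon)\,|Y|^2}_{\text{amplify}},\qquad\underbrace{\varepsilon\,Y\cdot Z}_{\text{cancel}}.$$

Let $q_0,\dots,q_{P-1}$ consist of $J$ cycles for each batch in turn, followed by one erase form. Fix three smooth functions, independent of $K$:

- $\psi\ge0$ has compact support in $(0,1)$ and integral $1$;
- $\chi$ is nondecreasing, equals $0$ on $[0,1]$, and equals $1$ on $[2,\infty)$;
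- $\varphi\ge1$ is nonincreasing, $\varphi'$ has compact support, and $\varphi'(s)=-(1+s)$ on $[-\frac12,7]$.

Define

$$Q(s,x)=\frac1\tau\sum_{r=0}^{P-1}\psi\big(P(s-1)-r\big)\,q_r(x),\qquad V(s,x)=\Delta\varphi(s)+\Big(1-\chi\big(\|x\|/\sqrt\Delta\big)\Big)Q(s,x),$$

$$\Psi(u)=\frac1{2T}\sum_{j\le m}\zeta_j^2+\chi(|\omega|)\,V(s,x).\tag{12}$$

At most one term of $Q$ is nonzero at any point, and $Q$ vanishes unless $1<s<2$. The term $\Delta\varphi$ drives the clock through this interval. Later the switch decays and turns $V$ off, so that the clock can return to zero without disturbing $x$.

**Lemma A.2** (Admissibility)**.** *We have $\Delta/2\le V\lesssim\Delta$, $\Psi\ge0=\Psi(u^*)$, and $\sup_u\|\nabla^2\Psi(u)\|\lesssim\Lambda^{-1}$.*

*Proof.* All derivatives in this proof are taken in $\mathcal H$. By (11) and the definition of $\varepsilon$, the Hessian of each $q_r/\tau$ has norm

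$$O\Big(\frac{\Lambda^2}{\tau\lambda_{2m}}+\frac{\varepsilon}{\tau\sqrt{\lambda_{2m}\lambda_N}}\Big)=O(\Lambda^{-1}).$$

The affine function $u\mapsto Ps$ has gradient of norm $\sqrt T/(\tau\sqrt{\Delta\lambda_1})\le\Delta^{-1/2}$. The cutoff in $V$ is supported on $\|x\|\le2\sqrt\Delta$, and its $i$th derivative is $O(\Delta^{-i/2})$. By the product rule, the $i$th derivative of the second term of $V$ is $O(\Lambda^{-1}\Delta^{1-i/2})$ for $i=0,1,2$. The term $\Delta\varphi(s)$ obeys the same bound for $i=1,2$. Therefore

$$\Delta/2\le V\lesssim\Delta,\qquad\|\nabla V\|\lesssim\sqrt\Delta/\Lambda,\qquad\|\nabla^2V\|\lesssim1/\Lambda.$$

In particular $\Psi\ge0=\Psi(u^*)$. The $i$th derivative of $\chi(|\omega|)$ is $O(\lambda_{d+1}^{-i/2})=O((\Lambda\Delta)^{-i/2})$, so $\chi(|\omega|)V$ has Hessian $O(1/\Lambda)$. The first term of (12) has Hessian norm $1/(T\lambda_m)$, which is also $O(1/\Lambda)$ by (11). □

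Under EM, the clock and the switch satisfy

$$s_{k+1}=\Big(1-\frac1T\Big)s_k-\frac{\chi(|\omega_k|)}{\Delta T}\,\partial_sV(s_k,x_k),\tag{13}$$

$$\omega_{k+1}=\Big(1-\frac1T-V(s_k,x_k)\frac{\chi'(|\omega_k|)}{|\omega_k|}\Big)\omega_k,\tag{14}$$

where the last quotient is zero for $|\omega_k|\le1$. By Lemma A.2, the multiplier in (14) lies in $[0,1-1/T]$.

We first analyze the memory and the batches under a prescribed clock. We then show that the true clock is accurate enough.

**Lemma A.3** (Cancellation under an Approximate Clock)**.** *Let $(s_k)_{0\le k\le6T}$ satisfy*

$$|s_0|\le\tfrac14,\qquad|T(s_{k+1}-s_k)-1|\le\Lambda^{-2}.\tag{15}$$

*Let $x_{k+1}=x_k-C\nabla_xQ(s_k,x_k)$, starting with $|Y|\le D$ and $|Z_i|\le D$ for all $i$. Then $|Y|\le2D/\varepsilon$ and $|Z_i|\le3D$ at all times, and $\|x_{6T}\|$ is negligible. These bounds are uniform over the clock sequence and the initial data.*

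*Proof.* **Step 1: One phase.** The clock increases and crosses $[1,2]$, so the phases occur in order. During phase $r$, the update is a gradient step on $q_r$ in the coordinates $\zeta$, with step size

$$t_k=\psi(P(s_k-1)-r)/\tau.$$

The points $Ps_k$ have spacing $(1+O(\Lambda^{-2}))/\tau$. Comparison with a Riemann sum gives $\sum_kt_k=1+O(\Lambda^{-2})$. Since also $t_k=O(1/\tau)$ and $\tau\ge\Lambda^4$,

$$\prod_k(1+at_k)=\exp\big(a+O(|a|\Lambda^{-2})\big)\qquad\text{for }|a|\le\Lambda^2.$$

Every partial product lies between $1$ and the full product. The four phases therefore act as follows.

- Erasing multiplies $Y$ by $O(e^{-\Lambda^2})$.
- Reading multiplies $Y\pm Z$ by $1\pm\varepsilon(1+o(1))$.
- Amplifying multiplies $Y$ by $\varepsilon^{-2}(1+o(1))$.
- Canceling multiplies $Y\pm Z$ by $1\mp\varepsilon(1+o(1))$.

In the variables $(Y,Z)$, reading and canceling are $2\times2$ matrices with diagonal entries $1+o(1)$. Their off-diagonal entries are $\varepsilon(1+o(1))$ and $-\varepsilon(1+o(1))$, respectively. Partway through either phase, the diagonal entries are $1+o(1)$ and the off-diagonal entries have modulus at most $\varepsilon(1+o(1))$.

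**Step 2: One cycle.** Suppose that a cycle starts with $|Y|\le2D/\varepsilon$ and $|Z|\le D$. The last three phases expand norms by $O(\varepsilon^{-2})$. Thus the old memory contributes at most $e^{-\Lambda^2/2}$ at every time in the cycle after erasure.

By linearity, it remains to follow $(0,Z)$. Up to scalar factors $1+o(1)$ in each entry,

$$(0,Z)\ \xrightarrow{\ \text{read}\ }\ (\varepsilon Z,\,Z)\ \xrightarrow{\ \text{amplify}\ }\ (Z/\varepsilon,\,Z)\ \xrightarrow{\ \text{cancel}\ }\ (Z/\varepsilon,\,o(1)Z).$$

The bounds on partial products give $|Y|\le2D/\varepsilon$ and $|Z|\le3D$ throughout the cycle. At its end,

$$|Z_{\rm new}|\le\tfrac12|Z|+e^{-\Lambda^2/2}\le D.$$

The other batches do not move, so the hypotheses hold again for the next cycle.

**Step 3: All cycles.** After its $J$ cycles, each batch has norm at most $2^{-J}D+2e^{-\Lambda^2/2}$. The final erase phase makes $Y$ negligible. There are at most $K$ batches, so $\|x_{6T}\|$ is negligible. □

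*Proof of the upper bound in Theorem 4.1.* By Lemma A.2, the energy (12) is admissible, with Hessian norm at most $L/2$.

**Step 1: Typical initial data.** Let $\mathcal G$ be the event that $|\omega_0|\ge e^8$ and that initially $|\zeta_j|\le\Lambda$ for all $j\le N$. The initial $\zeta_j$ are independent unit-variance Gaussians with means $O(\sqrt\Lambda)$ for $j\le N$. The density of $\omega_0$ is at most $1$, and a ball of fixed radius in $\mathbb R^d$ has volume $(O(1)/d)^{d/2}$. Hence

$$\mathbb P(\mathcal G^c)\le2Ne^{-\Lambda^2/8}+(O(1)/d)^{d/2},$$

which is negligible. In Steps 2 and 3 we work on $\mathcal G$. There $|s_0|\le1/4$, and initially $|Y|,|Z_i|\le D$.

**Step 2: The clock stays accurate.** For $k\le6T$, equation (14) gives by induction $|\omega_k|=(1-1/T)^k|\omega_0|>2$. Thus $\chi(|\omega_k|)=1$.

We claim that the clock condition (15) and the recursion of Lemma A.3 hold up to time $6T$. Suppose that they hold for all steps before time $k<6T$. Extend $s_0,\dots,s_k$ with increments exactly $1/T$. Lemma A.3, applied to this sequence, bounds the true state at time $k$. By (11),

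$$\|x_k\|^2\le\lambda_m|Y|^2+\sum_i\lambda_{im}|Z_i|^2\lesssim\lambda_mD^2/\varepsilon^2=o(\Delta).$$

The cutoff in $V$ therefore equals $1$ near $x_k$, and the next update of $x$ is the one in Lemma A.3. Moreover $s_k\in[-\frac12,7]$, so (13) becomes

$$T(s_{k+1}-s_k)=1-\partial_sQ(s_k,x_k)/\Delta.$$

Every form satisfies $|q_r(x_k)|\lesssim\Lambda^2D^2/\varepsilon^2$. Using (11) again,

$$\frac{|\partial_sQ(s_k,x_k)|}{\Delta}\lesssim\frac{T}{\tau^2}\cdot\frac{\Lambda^2D^2}{\varepsilon^2\Delta}\lesssim\Lambda^{-7-6\alpha}.$$

This gives (15) for the next step and proves the claim. In particular, $\|x_{6T}\|$ is negligible and $5\le s_{6T}\le7$.

**Step 3: The clock returns without disturbing $x$.** We show by induction that

$$s_k\ge\tfrac52\min\{|\omega_k|,2\}\qquad\text{for all }k\ge6T.\tag{16}$$

This holds at $k=6T$. If it holds at time $k$, then either $\chi(|\omega_k|)=0$, or $s_k>2$ and $Q$ vanishes near the current point. In both cases $x_{k+1}=x_k$ and

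$$s_{k+1}=(1-1/T)s_k-\chi(|\omega_k|)\varphi'(s_k)/T\ge(1-1/T)s_k.$$

If $|\omega_k|\le2$, then (16) persists because $|\omega_{k+1}|\le(1-1/T)|\omega_k|$. If $|\omega_k|>2$, then either $5\le s_k\le7$ and $s_{k+1}=s_k+1/T$, or $s_k>7$ and $s_{k+1}\ge7(1-1/T)\ge5$. This proves (16), and it shows that $x_K=x_{6T}$.

The same recursion gives $0\le s_k\le\max\{7,\|\varphi'\|_\infty\}$ for $k\ge6T$. Since $(1-1/T)^{K/2}\le e^{-\Lambda^2/2}$ and $|\omega_0|\le\Lambda\sqrt d$, the switch is negligible for $k\ge K/2$. From then on, each step multiplies the clock by $1-1/T$. The coordinates $\zeta_j$ with $d+1<j\le m$ are multiplied by $1-1/T$ at every step. Hence the projection of $v_K$ onto the first $N$ modes is negligible.

**Step 4: The expected error.** The modes beyond $N$ never move. On $\mathcal G^c$, Lemma A.1 gives $\|v_K\|\le(1+2K)\|v_0\|$. Since $\mathbb E\|v_0\|^4<\infty$, Cauchy–Schwarz shows that this event contributes a negligible amount. By (3),

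$$\mathcal L_K(\Psi)\lesssim N^{1-\alpha}\asymp K^{-\rho}\Lambda^{7\alpha-7}.$$

**Step 5: Global convergence.** Let $\Psi_\delta=\Psi+\frac\delta2\|u-u^*\|^2$, which is admissible for $0<\delta\le L/2$. For fixed $K$, the final iterate is continuous in $\delta$. Lemma A.1 and dominated convergence give $\mathcal L_K(\Psi_\delta)\to\mathcal L_K(\Psi)$ as $\delta\to0$. Choose $\delta\le\min\{L/2,1/(4\lambda_1)\}$ so small that $\mathcal L_K(\Psi_\delta)\le K^{-\rho}\Lambda^{7\alpha}$.

Under $\Psi_\delta$, each step multiplies each switch coordinate by a number in $[0,1-1/T]$. From any initial point, $|\omega_k|<1$ for all large $k$. The iteration is then linear and diagonal in the basis $(e_j)$, with all multipliers in $(0,1)$, so $v_k\to0$ in $\mathcal H$. Every stationary point is a fixed point of (1), so $u^*$ is the only one. □

### A.4 Convex Energies and Random Horizons

*Proof of Proposition 4.2.* **Step 1: The quadratic bowl.** For $\Psi=\frac L4\|u-u^*\|^2$, summation over dyadic blocks gives

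$$\mathcal L_k(\Psi)=\sum_j\lambda_j(1+b_j^2)(1-L\lambda_j/2)^{2k}\lesssim\sum_{n=1,2,4,\dots}n^{1-\alpha}e^{-ckn^{-\alpha}}\lesssim k^{-(\alpha-1)/\alpha}$$

for some $c>0$. Since $(\alpha-1)/\alpha<1$, this proves both upper bounds. For the lower bounds, choose $n\asymp K^{1/\alpha}$ with $L\lambda_n\le1/K$.

**Step 2: Convex energies.** Put $z=u^*+\Pi_{\ge n}v_0$ and $\|v\|_C=\|C^{-1/2}v\|$. Each $u^{(k)}-z$ lies in $C^{1/2}\mathcal H$. Convexity gives

$$\langle g_k,u^{(k)}-z\rangle\ge\Psi(u^{(k)})-\Psi(z)\ge-\tfrac L2\|\Pi_{\ge n}v_0\|^2.$$

Expanding the square, we get

$$\|u^{(k+1)}-z\|_C^2\le\|u^{(k)}-z\|_C^2+L\|\Pi_{\ge n}v_0\|^2+\|C^{1/2}g_k\|^2.$$

Summing and using Assumption 2.1, (3) and Lemma A.1 yields

$$\mathbb E\|u^{(K)}-z\|_C^2\lesssim n+Kn^{1-\alpha}+1\lesssim n.$$

For $n'\ge n$ we have $\Pi_{\ge n'}(u^{(K)}-z)=\Pi_{\ge n'}(v_K-v_0)$, and hence

$$\mathbb E\|\Pi_{\ge n'}(v_K-v_0)\|^2\lesssim n\,(n')^{-\alpha}.$$

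Take $n'$ to be a large constant multiple of $n$. By (3), the left side is then at most $\frac14\mathbb E\|\Pi_{\ge n'}v_0\|^2$. The triangle inequality gives $\mathcal L_K(\Psi)\gtrsim n^{1-\alpha}\asymp K^{-(\alpha-1)/\alpha}$.

**Step 3: Random horizons.** Let $\Psi$ be any admissible energy. Put $a_k=\mathcal L_k(\Psi)^{1/2}$ and $\bar a=\frac1K\sum_{k=1}^Ka_k$. Since $\nabla\Psi(u^*)=0$, we have $\|g_i\|\le L\|v_i\|$. Thus, for $1\le k\le K$,

$$\|\Pi_{\ge n}v_0\|\le\|v_k\|+\lambda_n\sum_{i<k}\|g_i\|\le\|v_k\|+\frac1K\sum_{i<K}\|v_i\|.$$

Take $L^2(\mu_0)$ norms and average over $k$. By (3),

$$K^{-(\alpha-1)/(2\alpha)}\lesssim2\bar a+a_0/K.$$

The last term is of lower order, so $\frac1K\sum_{k=1}^K\mathcal L_k(\Psi)\ge\bar a^2\gtrsim K^{-(\alpha-1)/\alpha}$. □
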